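# Minimax Regret of Batch Reinforcement Learning under Singularity, with and without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch reinforcement learning must extrapolate when the visitation measure of an optimal policy is singular to the data distribution. Let $n$ be the sample size, $\lambda$ the mass of the singular part, and $D$ its maximum mean discrepancy (MMD) from the data. For a Bellman-complete model of kernel smoothness $c$, the STEEL algorithm of Chen, Qi and Wan (2023) has regret of order $n^{-1/2}+\lambda D\,n^{-(2c-1)/(4c+2)}$ within a finite-dimensional policy class. We determine the minimax regret against the best of *all* policies, up to logarithms, for kernels of finite metric dimension and every $c>1/2$. Under completeness it is
$$n^{-1/2}+\lambda\min\big\{D^{\frac1{2c}}n^{-\frac{2c-1}{4c}},\ D\,n^{-\frac{2c-1}{4c+2}}\big\}.$$
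If one assumes only that all $Q$-functions are smooth, and trajectories have at least logarithmic length, it is $n^{-1/2}+\lambda n^{-(2c-1)/(4c)}$, whatever the value of $D$. Thus the exponent of STEEL can be improved, its policy class can be removed, and completeness is needed only to profit from a small MMD.

## 1 Introduction

We consider policy learning from a fixed set of trajectories in a discounted Markov decision process (MDP). Many guarantees for this problem assume that a good policy has a density with respect to the data. This fails for deterministic policies with continuous actions, and for policies that reach states absent from the data.

Chen, Qi and Wan (2023), henceforth CQW, split the visitation measure of the best policy into an absolutely continuous part and a singular part. They handle the first with a class of density ratios and the second by extrapolation in a reproducing kernel Hilbert space (RKHS). Their main theorem (Theorem 2) leaves three questions open. Its singular term is never faster than $n^{-1/4}$, and no lower bound is given. It pays for the dimensions of the policy class and the value class. It also assumes Bellman completeness, which CQW regard as the cost of allowing singularity.

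We answer these questions as follows. The table omits logarithms and dimension factors.

| | Model | Benchmark | Regret |
|---|---|---|---|
| CQW | complete, finite-dimensional, $\frac12<c\le\frac32$ | finite-dimensional class | $n^{-1/2}+\lambda Dn^{-\frac{2c-1}{4c+2}}$ |
| Theorem 1 | complete, $c>\frac12$ | all policies, or a given class | $n^{-1/2}+\lambda\min\{D^{\frac1{2c}}n^{-\frac{2c-1}{4c}},Dn^{-\frac{2c-1}{4c+2}}\}$ |
| Theorem 2 | realizable, $c>\frac12$ | all policies | $n^{-1/2}+\lambda n^{-\frac{2c-1}{4c}}$ |

For fixed $\lambda$ and $D$, the exponent rises from $1/6$ to $1/4$ at $c=1$ and from $1/4$ to $1/3$ at $c=3/2$. It tends to $1/2$ as $c$ grows. Theorem 3 shows that both new rates are optimal jointly in $n$, $\lambda$ and $D$.

In place of the entropy conditions of CQW on values and policies, we use one covering condition on the kernel. It holds for Gaussian, Laplacian and Matérn kernels on bounded Euclidean domains.

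The proofs have three ingredients. First, we measure the bias of kernel regression in the RKHS norm and its noise in the supremum norm. Second, we estimate a visitation measure before any policy is chosen, and then turn it into a policy by one pass of online gradient descent. This avoids uniform convergence over policies. Third, without completeness we regress returns that are corrected so that their regression function stays a $Q$-function.

Section 2 sets up the problem and Section 3 explains the rate in a contextual bandit. Section 4 gives the algorithm, Section 5 the theorems, and Section 6 concludes. Earlier work and the remaining proofs are in the appendix.

## 2 Preliminaries and Notations

The state and action spaces $\mathcal S,\mathcal A$ are compact metric spaces. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $Z_t=(S_t,A_t)$. The discount $\gamma\in(0,1)$ and the initial distribution $\nu$ are known.

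**Assumption 1.** Given the past, $(R_t,S_{t+1})$ is drawn from a fixed Markov kernel evaluated at $Z_t$, and $|R_t|\le1$.

Let $r$ be the mean reward. For a stationary policy $\pi$, put $f(s,\pi)=\int f(s,a)\pi(da\mid s)$ and
$$P^\pi f(z)=\mathbb E[f(S',\pi)\mid Z=z],\qquad \mathcal B^\pi f=r+\gamma P^\pi f .$$
The fixed point of $\mathcal B^\pi$ is $Q^\pi$. Let $\mathcal B^*$ be the Bellman optimality operator and $Q^*$ its fixed point. Let $d^\pi$ be the normalized discounted visitation measure started from $\nu$. We write $d(f)$ for $\int f\,\mathrm dd$. Value and regret are
$$\mathcal V(\pi)=(1-\gamma)\nu\{Q^\pi(\cdot,\pi)\}=d^\pi(r),\qquad \mathrm{Regret}(\hat\pi)=\sup_\pi\mathcal V(\pi)-\mathcal V(\hat\pi).$$

**Assumption 2.** The data are $N$ independent trajectories of $T$ transitions from an unknown stationary policy $\pi^b$. The chain $(Z_t)$ is stationary with unknown marginal $\mu$, and it is $\beta$-mixing with $\beta(j)\le\beta_0e^{-\beta_1j}$ for $j\ge1$.

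Set $n=NT$. Let $k$ be a continuous kernel with $k(z,z)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi(z)=k(z,\cdot)$. With $\Sigma=\int\phi\otimes\phi\,d\mu$ and $c>1/2$, define
$$\mathcal H^{2c}(B)=\{\Sigma^{c-1/2}g:\|g\|\le B\}.$$
This is a ball in the smoothness space used by CQW. Its elements satisfy $\|f\|_\infty\le\|f\|\le B$.

Let $\mathcal W$ be a known nonempty class of candidate density ratios. A *decomposition* of $\pi$ is an identity
$$d^\pi=(1-\lambda)\,w\mu+\lambda\,d_s,\qquad w\in\mathcal W,\quad\lambda\in[0,1],\tag{1}$$
where $d_s$ is a probability measure. Its MMD is $D=\|\int\phi\,d(d_s-\mu)\|\le2$. Under the hypothesis of CQW's theorem, the Lebesgue decomposition has this form. The choice $\lambda=1$, $d_s=d^\pi$ is always available, so (1) is not a coverage assumption.

*Additional notations.* The symbol $\lesssim$ and the constants $C,C_0,C_1,C_2$ depend only on $c,B,\gamma,\beta_0,\beta_1$. All maximizers are chosen measurably. The closed absolutely convex hull of $\phi(\mathcal Z)$ is denoted by $\mathcal C$.

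## 3 An Illustrative Example: Extrapolation in a Contextual Bandit

This section is motivation only. Suppose we regress the reward on $Z$, keeping the eigendirections of the empirical covariance with eigenvalue at least $\sigma$. The error is a bias plus a noise term $\xi$. Up to logarithms,
$$\|\text{bias}\|\lesssim\sigma^{c-1/2},\qquad\|\xi\|\lesssim\frac1{\sigma\sqrt n},\qquad\|\xi\|_\infty\lesssim\frac1{\sqrt{n\sigma}} .$$

The singular part requires us to integrate this error against $d_s-\mu$. Bounding both terms through the MMD gives $D\{\sigma^{c-1/2}+1/(\sigma\sqrt n)\}$, whose minimum is the rate of CQW. But $d_s-\mu$ also has total variation at most $2$. Using this for the noise gives
$$D\sigma^{c-1/2}+(n\sigma)^{-1/2},$$
whose minimum is of order $D^{1/(2c)}n^{-(2c-1)/(4c)}$.

In an MDP the regression target depends on the policy, and the class of all policies is too large for a union bound. Without completeness, the target need not even be smooth. The next section deals with both problems.

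## 4 Policy Learning without a Policy Class

Let $v\ge1$ be the dimension parameter of Assumption 3 below, and put
$$\varepsilon=(\log n)^3\sqrt{v/n}.$$
Let $K=1$ under completeness, and $K=1+\lceil(1-\gamma)^{-1}\log n\rceil$ otherwise. Cut the trajectories into segments of $K$ transitions, separated by $\lceil C_0\log n\rceil$ unused transitions. Divide the segments into $K+3$ folds of equal size $m$. If $T\ge K$ and $n$ is large, then $m\gtrsim n/\log^2n$.

Section 4.2 uses one fold and Section 4.3 uses two. Both read only the first transition of each segment. Section 4.4 uses the other $K$ folds.

### 4.1 A Lagrangian for the Policy Value

The method takes a closed convex set $\mathcal F\subseteq\{f:\|f\|\le B\}$ and nonempty closed action sets $\mathcal A(s)$. Under completeness, $\mathcal F$ is the given model and $\mathcal A(s)=\mathcal A$. Otherwise both are constructed in Section 4.4.

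Let $\pi_f(s)$ maximize $f(s,\cdot)$ over $\mathcal A(s)$. For a linear functional $\Lambda$, define
$$L_\Lambda(\pi,f)=(1-\gamma)\nu\{f(\cdot,\pi)\}+\Lambda(\mathcal B^\pi f-f).$$

**Lemma 1.** The function $L_\Lambda$ is affine in each argument, and $L_\Lambda(\pi,Q^\pi)=\mathcal V(\pi)$. For any two stationary policies,
$$L_{d^\pi}(\pi',f)=\mathcal V(\pi)+\int\{f(s,\pi')-f(s,a)\}\,d^\pi(ds,da).\tag{2}$$

*Proof.* The first two claims follow from the definition and the Bellman equation. For (2), use $d^\pi(r)=\mathcal V(\pi)$ and the flow equation
$$(1-\gamma)\nu\{f(\cdot,\pi')\}+\gamma d^\pi(P^{\pi'}f)=\int f(s,\pi')\,d^\pi(ds,da).\qquad∎$$

In particular, $\inf_fL_{d^\pi}(\pi_f,f)\ge\mathcal V(\pi)$ whenever $\pi$ uses allowed actions $d^\pi$-almost everywhere. We look for a multiplier $\Lambda$ that makes this infimum large.

### 4.2 Selecting a Multiplier

On a fold with design points $Z_1,\dots,Z_m$, let $\hat\Sigma=m^{-1}\sum_i\phi(Z_i)\otimes\phi(Z_i)$. Let $E_\sigma$ project onto its eigenspaces with eigenvalue at least $\sigma$. Let $\hat\Sigma_\sigma^{-1}$ be the inverse of $\hat\Sigma$ on that range and zero on its complement. For $h\in\mathcal H$, define the weights
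$$a_i(h,\sigma)=m^{-1}\langle\hat\Sigma_\sigma^{-1}h,\phi(Z_i)\rangle.$$
They satisfy
$$\sum_ia_i\phi(Z_i)=E_\sigma h,\qquad\sum_ia_i^2\le\frac{\|h\|^2}{m\sigma},\qquad\sum_i|a_i|\le\frac{\|h\|}{\sqrt\sigma}.\tag{3}$$

A *candidate* is a tuple $\theta=(\omega,\kappa,h,\sigma)$ with
$$\omega\in\{t_1w+t_2:w\in\mathcal W,\ t_1,t_2\in[0,1]\},\quad\kappa\in[0,1],\quad h\in2\kappa\,\mathcal C,\quad\sigma\in[\varepsilon^{1/c},1].$$
Without completeness we allow only $h=0$. Each candidate has a multiplier, weights and a penalty:
$$\Lambda_\theta(g)=\mu(\omega g)+\langle h,g\rangle,\qquad b_i(\theta)=\frac{\omega(Z_i)}m+a_i(h,\sigma),$$
$$\mathrm{pen}(\theta)=\|h\|\sigma^{c-1/2}+\varepsilon\min\{\kappa\sigma^{-1/2},\ \|h\|\sigma^{-1}\}.$$
When $h=0$, the penalty vanishes and $\Lambda_\theta$ is defined on all bounded functions.

Write $L_\theta$ for $L_{\Lambda_\theta}$ and estimate it by
$$\hat L_\theta(\pi,f)=(1-\gamma)\nu\{f(\cdot,\pi)\}+\sum_ib_i(\theta)\{R_i+\gamma f(S_i',\pi)-f(Z_i)\}.$$
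Choose $\hat\theta$ to maximize, within $1/n$,
$$\inf_{f\in\mathcal F}\hat L_\theta(\pi_f,f)-C_1\,\mathrm{pen}(\theta).\tag{4}$$
Policies enter (4) only through $f(s,\pi_f)=\max_{a\in\mathcal A(s)}f(s,a)$, which is $1$-Lipschitz in $f$.

### 4.3 Extracting a Policy

Write $\hat\theta=(\omega,\kappa,h,\sigma)$. Take $2m$ fresh transitions and compute $b_i(\hat\theta)$ on them, with $2m$ in place of $m$. Put them in uniformly random order and set
$$\alpha_i=2b_i(\hat\theta),\qquad\rho=2\,(B+1+\|h\|\sigma^{-1/2})/\sqrt m .$$
Start from any $f_1\in\mathcal F$. For $i=1,\dots,m$:

1. Let $\pi_i=\pi_{f_i}$, and form the affine function
$$\ell_i(f)=\frac{1-\gamma}m\,\nu\{f(\cdot,\pi_i)\}+\alpha_i\{R_i+\gamma f(S_i',\pi_i)-f(Z_i)\}.$$
2. Let $f_{i+1}$ be the $\mathcal H$-projection of $f_i-(B/\rho)\nabla\ell_i$ onto $\mathcal F$.

The output is the stationary randomized policy $\hat\pi(\cdot\mid s)=m^{-1}\sum_{i\le m}\delta_{\pi_i(s)}$.

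### 4.4 Localization without Completeness

Without completeness, the following step is run first. Let $\tau=C_2\varepsilon^{(2c-1)/(2c)}$. For $j=0,\dots,K-1$, take a fresh fold and compute on each segment the corrected return
$$Y^{(j)}=\sum_{t=0}^{K-1}\gamma^tR_t+\sum_{t=1}^{j}\gamma^tg_{j-t}(Z_t).$$
Using the initial pairs of the segments as design points, set
$$\hat F_j(z)=\sum_ia_i(\phi(z),\varepsilon^{1/c})\,Y_i^{(j)},\qquad g_j(s,a)=\Big(\max_{a'\in\mathcal A}\hat F_j(s,a')-\hat F_j(s,a)-2\tau\Big)_+ .$$
With $\hat Q=\hat F_{K-1}$ and $\bar\tau=6\tau/(1-\gamma)$, define
$$\mathcal A(s)=\Big\{a:\hat Q(s,a)\ge\max_{a'}\hat Q(s,a')-2\bar\tau\Big\},\qquad\mathcal F=\Big\{f:\|f\|\le B,\ \|f-\hat Q\|_\infty\le\frac{5\bar\tau}{1-\gamma}\Big\}.\tag{5}$$
Then run Sections 4.2 and 4.3. If $\mathcal F$ is empty, return any policy.

## 5 Theoretical Results

### 5.1 Technical Assumptions

**Assumption 3.** The functions in $\mathcal W$ are bounded by $B\ge1$. The set $\phi(\mathcal Z)$ in the norm of $\mathcal H$, and the class $\mathcal W$ in the supremum norm, each have a $1/n$-net with at most $n^v$ elements.

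The condition on $\mathcal W$ is that of CQW, and one may take $\mathcal W=\{1\}$. The condition on $\phi$ is not in their paper. If $\mathcal Z\subset\mathbb R^{d_S+d_A}$ and $\phi$ is $\alpha$-Hölder, it holds for large $n$ with $v=1+(d_S+d_A)/\alpha$.

We use one of the following two modeling assumptions at a time.

**Assumption 4 (completeness).** The learner knows a nonempty closed convex set $\mathcal F\subseteq\mathcal H^{2c}(B)$ such that $\mathcal B^{\pi_g}f\in\mathcal F$ for all $f,g\in\mathcal F$.

This is the closure condition of CQW, imposed for the greedy policies of $\mathcal F$. We state the radius $B$ explicitly; their proof uses such a bound too. The set $\mathcal F$ may be infinite-dimensional.

**Assumption 5 (realizability).** The $Q$-function of every Markov policy, possibly randomized and time-dependent, belongs to $\mathcal H^{2c}(B)$.

Completeness for all policies implies Assumption 5. Under Assumption 5 the learner knows no complete class, and even the reward may lie outside $\mathcal H$.

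Under either assumption, $Q^*$ is a uniform limit of continuous value iterates, so an optimal stationary policy exists.

### 5.2 Regret Bounds

The constants $C_0,C_1,C_2$ are taken sufficiently large.

**Theorem 1 (regret under completeness).** Let Assumptions 1–3 hold.

(a) Under Assumption 4, with probability at least $1-1/n$, simultaneously for every stationary policy $\pi$ and every decomposition (1),
$$\mathcal V(\pi)-\mathcal V(\hat\pi)\ \lesssim\ \varepsilon+\lambda\min\Big\{D^{\frac1{2c}}\,\varepsilon^{\frac{2c-1}{2c}},\ \ D\,\varepsilon^{\frac{2c-1}{2c+1}}\Big\}.\tag{6}$$

(b) Alternatively, let $\Pi$ be a policy class and $\mathcal F\subseteq\mathcal H^{2c}(B)$ a known set, not necessarily convex. Suppose that $Q^\pi\in\mathcal F$ and $\mathcal B^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$. Suppose also that $\Pi$ has a $1/n$-net of size at most $n^v$ for the distance $\sup_{f\in\mathcal F,s}|f(s,\pi)-f(s,\pi')|$. Let $(\hat\pi,\hat\theta)$, with $\hat\pi\in\Pi$, maximize
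$$\inf_{f\in\mathcal F}\hat L_\theta(\pi,f)-C_1\mathrm{pen}(\theta)$$
within $1/n$. Then, with probability at least $1-1/n$, (6) holds for every $\pi\in\Pi$.

**Remark 1.** Part (b) is the in-class problem of CQW. Their Lipschitz and entropy conditions provide the net of $\Pi$. The second entry of the minimum in (6) is their rate. For fixed $v$, the first entry is smaller once $D$ exceeds $n^{-1/(4c+2)}$, up to logarithms. Part (a) has no counterpart in their theorem, whose bound is infinite for the class of all policies.

**Theorem 2 (regret under realizability).** Let Assumptions 1–3 and 5 hold, and let $T\ge1+\lceil(1-\gamma)^{-1}\log n\rceil$. With probability at least $1-1/n$,
$$\|\hat Q-Q^*\|_\infty\lesssim\varepsilon^{\frac{2c-1}{2c}},$$
and for every decomposition (1) of any optimal stationary policy,
$$\mathrm{Regret}(\hat\pi)\ \lesssim\ \varepsilon+\lambda\,\varepsilon^{\frac{2c-1}{2c}}.\tag{7}$$

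**Remark 2.** By the first conclusion, the deterministic greedy policy of $\hat Q$ already has regret $\lesssim\varepsilon^{(2c-1)/(2c)}$ from every initial state. It requires only $O(\log n)$ kernel regressions and maximization over actions. Sections 4.2 and 4.3 add the factor $\lambda$. None of the procedures is told $\lambda$ or $D$.

### 5.3 Lower Bounds

Fix $c$, $\gamma$, $B=2$ and an integer $v\ge2$. For $\lambda,D\in[0,1]$, consider the problems that satisfy Assumptions 1–3 and have an optimal policy whose *Lebesgue* decomposition is of the form (1), with singular mass at most $\lambda$ and MMD at most $D$.

Let $\mathfrak R_{\rm C}$ be the minimax expected regret over such problems that satisfy Assumption 4. Define $\mathfrak R_{\rm R}$ in the same way with Assumption 5. The learner is given $k$, $\nu$, $\mathcal W$ and, in the first case, $\mathcal F$.

**Theorem 3.** For all $N,T$ with $n$ larger than a constant depending on $c$ and $\gamma$,
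$$\mathfrak R_{\rm C}\gtrsim n^{-1/2}+\lambda\min\Big\{D^{\frac1{2c}}(v/n)^{\frac{2c-1}{4c}},\ D\,n^{-\frac{2c-1}{4c+2}}\Big\},\qquad\mathfrak R_{\rm R}\gtrsim n^{-1/2}+\lambda\,n^{-\frac{2c-1}{4c}}.$$

**Remark 3.** For fixed $v$, these bounds match (6) and (7) up to logarithms, uniformly in $\lambda$ and $D$. The second holds even at $D=0$, so realizability alone cannot give a factor that vanishes with the MMD. The first shows that the covering condition on the kernel cannot be dropped: for $v\asymp n^{1/(2c+1)}$, no method beats the exponent of CQW. The hard instances have finite spaces and noisy rewards, and they depend on $n$.

## 6 Conclusion

Under singularity and kernel smoothness $c$, the optimal regret exponent is $(2c-1)/(4c)$. It is attained against all policies and without Bellman completeness. Completeness improves the dependence on the MMD by the amount shown in (6).

We have not optimized logarithms or the dependence on $1-\gamma$. In the absolutely continuous case, our bound has two more logarithmic factors than that of CQW. The inner problem in (4) can be nonconvex, and we make no claim about its computational cost. We also leave open whether Theorem 2 holds for trajectories of bounded length.

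## Appendix A. Relation to Existing Work

The decomposition (1), the use of the MMD and the smoothness scale come from CQW.

The closest general guarantee is that of Xie et al. (2021), whose analysis also permits singularity. If both the value class and the policy class have parametric entropy, their $L^2(\mu)$ bound and an interpolation inequality already give the exponent $(2c-1)/(4c)$, at the cost of both dimensions. For a full smoothness ball with the slowest eigenvalue decay, that route gives only the exponent of CQW, even before paying for policies. Theorem 1(a) pays for neither class, and Theorem 2 also removes completeness.

Kernel pessimistic value iteration (Jin et al., 2021) has no policy class. It requires the backup of every bounded function to lie in the RKHS, and it pays for an information gain. Haußmann et al. (2026) obtain minimax rates for deterministic policies, assuming completeness, polylogarithmic entropy and a lower bound on the data density. Liu et al. (2026) show that completeness for $\mathcal B^*$ with partial coverage is insufficient for general classes. Assumption 4 asks for more, namely convexity and closure under each greedy operator.

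Mou et al. (2023) characterize the evaluation of one policy without overlap in kernel bandits. Amortila et al. (2026) and Li and Jiang (2026) study the evaluation of one policy in MDPs. These results do not bound regret over an unrestricted class.

Under all-policy realizability, Wang et al. (2021) prove hardness for data that are not trajectories. Tkachuk et al. (2024) prove learnability from trajectories with linear features and bounded density ratios, which excludes singularity.

Several tools are borrowed:

- The Lagrangian is standard (Jiang and Huang, 2020). Gabbianelli et al. (2024) optimize a related one by stochastic gradients.
- Averaging best responses to an online learner goes back to Blackwell (1956). Syed and Schapire (2007) use it for policies.
- The bias analysis of spectral cut-off follows Bauer et al. (2007). Pointwise noise bounds for fixed designs appear in Vakili et al. (2021).
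- Returns corrected by action gaps appear in Robins (2004) and Harutyunyan et al. (2016). Chakraborty et al. (2010) soft-threshold such gaps. The idea of ignoring small gaps to exploit all-policy realizability is due to Weisz et al. (2023).

## Appendix B. Proof of the Regret Bounds

Regret is at most $2$, so we may assume that $n$ is large and $\varepsilon\le1$.

The joint law of $M$ blocks separated by lag $j$ is within total variation $M\beta(j)$ of the product of their marginals (Yu, 1994). For large $C_0$ we may therefore treat the segments as i.i.d., at a cost of $n^{-2}$ in probability. The events of Lemmas 4–6 below fail with total probability $O(n^{-3}\log n)$. We work on these events.

**A common step.** Let $J(\theta)=\inf_{f\in\mathcal F}L_\theta(\pi_f,f)$, and let $\hat J$ be its empirical version. By Lemma 4,
$$|\hat J(\theta)-J(\theta)|\le C\{\varepsilon+\mathrm{pen}(\theta)\}\quad\text{for all }\theta.$$
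If $Q^{\hat\pi}\in\mathcal F$, Lemma 5 gives $\mathcal V(\hat\pi)\ge J(\hat\theta)-C\{\varepsilon+\mathrm{pen}(\hat\theta)\}$. Take $C_1\ge2C$. By the choice of $\hat\theta$, every candidate $\theta$ satisfies
$$\begin{aligned}\mathcal V(\hat\pi)&\ge\hat J(\hat\theta)-C_1\mathrm{pen}(\hat\theta)-2C\varepsilon\\&\ge\hat J(\theta)-C_1\mathrm{pen}(\theta)-2C\varepsilon-1/n\\&\ge J(\theta)-C'\{\varepsilon+\mathrm{pen}(\theta)\}.\end{aligned}\tag{8}$$

**Proof of Theorem 1(a).** The operator $\mathcal B^{\hat\pi}=m^{-1}\sum_i\mathcal B^{\pi_i}$ maps the convex set $\mathcal F$ into itself, and its iterates converge uniformly to $Q^{\hat\pi}$. A bounded closed convex subset of $\mathcal H$ is weakly compact, hence closed under pointwise limits. So $Q^{\hat\pi}\in\mathcal F$, and (8) applies.

Given a decomposition of $\pi$, take
$$\omega=(1-\lambda)w+\lambda,\qquad\kappa=\lambda,\qquad h=\lambda\int\phi\,d(d_s-\mu).$$
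Then $h\in2\lambda\mathcal C$, $\|h\|=\lambda D$, and $\Lambda_\theta(g)=d^\pi(g)$ for all $g\in\mathcal H$. The residuals $\mathcal B^{\pi_f}f-f$ lie in $\mathcal H$, so (2) gives $J(\theta)\ge\mathcal V(\pi)$.

It remains to choose $\sigma\in[\varepsilon^{1/c},1]$ in
$$\mathrm{pen}(\theta)=\lambda D\sigma^{c-1/2}+\lambda\varepsilon\min\{\sigma^{-1/2},D\sigma^{-1}\}.$$

- The choice $\sigma=\varepsilon^{2/(2c+1)}$ gives at most $2\lambda D\varepsilon^{(2c-1)/(2c+1)}$.
- If $D>2\varepsilon$, the choice $\sigma=(2\varepsilon/D)^{1/c}$ is admissible because $D\le2$. It gives at most $3\lambda D^{1/(2c)}\varepsilon^{(2c-1)/(2c)}$.
- If $D\le2\varepsilon$, the choice $\sigma=1$ gives at most $3\varepsilon$.

Together with (8), this proves (6). ∎

**Proof of Theorem 1(b).** Since $Q^{\hat\pi}\in\mathcal F$, Lemma 1 gives $\mathcal V(\hat\pi)\ge\inf_fL_{\hat\theta}(\hat\pi,f)$. Lemma 4 is uniform over $\Pi$. The argument for (8) therefore yields
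$$\mathcal V(\hat\pi)\ge\inf_fL_\theta(\pi,f)-C'\{\varepsilon+\mathrm{pen}(\theta)\}$$
for all $\pi\in\Pi$ and all $\theta$. For the candidate of part (a), identity (2) gives $L_\theta(\pi,f)=\mathcal V(\pi)$ for every $f\in\mathcal F$. Choose $\sigma$ as before. ∎

**Proof of Theorem 2.** Lemma 6 gives $\|\hat Q-Q^*\|_\infty\le\bar\tau$, which is the first claim. Condition on the folds used to construct (5).

The set $\mathcal A(s)$ contains every maximizer of $Q^*(s,\cdot)$, and each of its actions is within $4\bar\tau$ of that maximum. Since $\hat\pi$ uses only these actions, $\|\mathcal B^{\hat\pi}Q^*-Q^*\|_\infty\le4\bar\tau$. By contraction,
$$\|Q^{\hat\pi}-Q^*\|_\infty\le4\bar\tau/(1-\gamma).$$
Assumption 5 gives $\|Q^{\hat\pi}\|\le B$. Hence $Q^{\hat\pi}\in\mathcal F$, and (8) applies.

The map $f\mapsto\mathcal B^{\pi_f}f$ is a contraction. It fixes $Q^*$, because optimal actions are allowed. Thus, for $f\in\mathcal F$,
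$$\|\mathcal B^{\pi_f}f-f\|_\infty\le2\|f-Q^*\|_\infty\le12\bar\tau/(1-\gamma).$$

An optimal policy $\pi^*$ maximizes $Q^*$ almost everywhere under $d^{\pi^*}$, so (2) gives $L_{d^{\pi^*}}(\pi_f,f)\ge\mathcal V(\pi^*)$. For the candidate with $\omega=(1-\lambda)w$ and $h=0$,
$$L_\theta(\pi_f,f)=L_{d^{\pi^*}}(\pi_f,f)-\lambda\,d_s(\mathcal B^{\pi_f}f-f)\ge\mathcal V(\pi^*)-\frac{12\lambda\bar\tau}{1-\gamma}.$$
Its penalty is zero, so (8) gives (7). ∎

## Appendix C. Supporting Lemmas

We use the following known facts.

**(F1)** (Pinelis, 1994, Theorems 3.4 and 3.5.) Let $U_i$ be a martingale in a separable Hilbert space, starting at zero, with increments $\Delta_i$.

- If $\|\Delta_i\|\le c_i$, then $\mathbb P(\max_i\|U_i\|\ge x)\le2\exp\{-x^2/(2\sum c_i^2)\}$.
- If $\|\Delta_i\|\le b$ and $\sum_i\mathbb E[\|\Delta_i\|^2\mid\text{past}]\le s^2$, the same probability is at most $2\exp\{-x^2/(2s^2+2bx/3)\}$.

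**(F2)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) Let $x_1,\dots,x_M$ lie in the unit ball of a Hilbert space. In the seminorm $\max_j|\langle\cdot,x_j\rangle|$, that ball has a $u$-net of log-cardinality at most $Cu^{-2}\log(2M)$.

**(F3)** (Operator Bernstein inequality; Minsker, 2017; see also Rudi et al., 2015.) For $m$ i.i.d. features of norm at most one and $s\in(0,1]$, we have $\Sigma\preceq2\hat\Sigma+sI$ with probability at least $1-Cs^{-1}e^{-ms/C}$.

**(F4)** (Zinkevich, 2003.) Projected gradient descent with step $\eta$, on a closed convex set of diameter at most $2B$, satisfies
$$\sum_i\{\ell_i(f_i)-\ell_i(f)\}\le\frac{2B^2}\eta+\frac\eta2\sum_i\|\nabla\ell_i\|^2$$
for every sequence of affine losses and every $f$ in the set.

Call a function class $\mathcal Y$ *regular* if its members are bounded by a constant and its covering numbers satisfy
$$\log\mathcal N(u,\mathcal Y,\|\cdot\|_\infty)\lesssim u^{-2}v\log n\qquad(n^{-1/2}\le u\le1).$$

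**Lemma 2.** Let $X_1,\dots,X_m$ be independent, let $u_1,\dots,u_m$ be fixed vectors in a Hilbert space, and let $\mathcal Y$ be regular. With probability at least $1-n^{-5v}$,
$$\sup_{y\in\mathcal Y}\Big\|\sum_iu_i\{y(X_i)-\mathbb Ey(X_i)\}\Big\|\lesssim\varepsilon\Big(m\sum_i\|u_i\|^2\Big)^{1/2}.$$

*Proof.* Normalize so that $\sum\|u_i\|^2=1$. Approximate $y$ successively by nets at the scales $2^{-j}\in[n^{-1/2},1]$. At level $j$, the differences of successive approximations have supremum norm $\lesssim2^{-j}$. The logarithm of their number is $\lesssim4^jv\log n$. The same bounds hold for the initial approximations, with $j=0$.

By (F1) and a union bound, each level contributes $\lesssim\sqrt{v\log n}$, outside an event of probability $n^{-6v}$. There are $O(\log n)$ levels. The remainder after the last level contributes $\lesssim n^{-1/2}\sum\|u_i\|\le1$. The total is $\lesssim\sqrt{v\log^3n}\lesssim\varepsilon\sqrt m$. ∎

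**Lemma 3.** Consider a fold of i.i.d. segments $X_i$ with initial pairs $Z_i$, and a regular class $\mathcal Y$. With probability $1-O(n^{-3})$, the following bounds hold for all $\sigma\in[\varepsilon^{1/c},1]$, $\kappa\in[0,1]$ and $h\in2\kappa\mathcal C$:
$$\sup_{g\in\mathcal H^{2c}(2B)}\Big|\sum_ia_i(h,\sigma)g(Z_i)-\langle h,g\rangle\Big|\lesssim\|h\|\sigma^{c-1/2},\tag{9}$$
$$\sup_{y\in\mathcal Y}\Big|\sum_ia_i(h,\sigma)\{y(X_i)-\mathbb E[y(X_i)\mid Z_i]\}\Big|\lesssim\varepsilon\min\{\kappa\sigma^{-1/2},\|h\|\sigma^{-1}\}.\tag{10}$$

*Proof of (9).* By (F1) and (F3), with the stated probability,
$$\|\hat\Sigma-\Sigma\|_{\rm HS}\le\varepsilon\le\sigma^c,\qquad\Sigma\preceq2\hat\Sigma+\varepsilon^2I\preceq2\hat\Sigma+\sigma I.$$
Put $q=c-1/2$. By (3), it suffices to show $\|\Sigma^qx\|\lesssim\sigma^q$ for every unit vector $x$ with $E_\sigma x=0$. Jensen's inequality for the spectral measure gives $\|\Sigma^qx\|\le\|\Sigma^{q'}x\|^{q/q'}$ whenever $q\le q'$.

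- If $q\le1/2$, take $q'=1/2$ and use $\langle x,\Sigma x\rangle\le3\sigma$.
- If $1/2<q\le1$, then $c>1$. Take $q'=1$ and use $\|\Sigma x\|\le\sigma+\sigma^c\le2\sigma$.
- If $q>1$, the function $t^q$ is $q$-Lipschitz on $[0,1]$. Expanding in the eigenbases of the two operators gives $\|\Sigma^q-\hat\Sigma^q\|_{\rm HS}\le q\|\Sigma-\hat\Sigma\|_{\rm HS}$. Hence $\|\Sigma^qx\|\le\sigma^q+q\sigma^c\le(1+q)\sigma^q$.

*Proof of (10).* Condition on the design. The sum equals $\langle h,\xi\rangle$, where
$$\xi=\hat\Sigma_\sigma^{-1}\frac1m\sum_i\phi(Z_i)\{y(X_i)-\mathbb E[y(X_i)\mid Z_i]\}.$$
Lemma 2 with $u_i=\phi(Z_i)/m$ gives $\|\xi\|\lesssim\varepsilon/\sigma$.

Next apply Lemma 2 with the scalars $u_i=a_i(x,\sigma)$. Take a union bound over the at most $n^v$ points $x$ of the net of $\phi(\mathcal Z)$ and the at most $m+1$ distinct projections $E_\sigma$. By (3), $|\langle x,\xi\rangle|\lesssim\varepsilon\sigma^{-1/2}$ on the net. By the last bound in (3), moving $x$ by $1/n$ changes this quantity by $\lesssim\sigma^{-1/2}/n$. Thus $\|\xi\|_\infty\lesssim\varepsilon\sigma^{-1/2}$.

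Finally, $|\langle h,\xi\rangle|\le\min\{2\kappa\|\xi\|_\infty,\|h\|\|\xi\|\}$. ∎

**Lemma 4.** With probability $1-O(n^{-3})$, for all permitted candidates $\theta$ and all $f\in\mathcal F$,
$$|\hat L_\theta(\pi_f,f)-L_\theta(\pi_f,f)|\lesssim\varepsilon+\mathrm{pen}(\theta).$$
In the setting of Theorem 1(b), the same holds with $\pi_f$ replaced by any $\pi\in\Pi$.

*Proof.* Apply (F2) to the net of $\phi(\mathcal Z)$. This shows that the radius-$B$ ball of $\mathcal H$ is regular. The map
$$f\mapsto y_f=R+\gamma f(S',\pi_f)-f(Z)$$
is $2$-Lipschitz in the supremum norm, so $\{y_f\}$ is regular. Nets for $\mathcal W$, for $(t_1,t_2)$ and, where needed, for $\Pi$ add only $O(v\log n)$ to the entropy. Hence $\{\omega y_f\}$ is regular too.

Lemma 2 with $u_i=1/m$ bounds the error in the term involving $\omega$ by $C\varepsilon$. This settles the case $h=0$.

Under completeness, $\mathbb E[y_f\mid Z=\cdot\,]=\mathcal B^{\pi_f}f-f$ lies in $\mathcal H^{2c}(2B)$. Then (9) and (10) bound the error in the term involving $h$ by $C\,\mathrm{pen}(\theta)$. The argument for $\pi\in\Pi$ is identical. ∎

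**Lemma 5.** Fix a permitted candidate $\theta$ independently of the two folds of Section 4.3, and run that section with $\theta$. With probability $1-O(n^{-3})$, if $Q^{\hat\pi}\in\mathcal F$ then
$$\mathcal V(\hat\pi)\ge J(\theta)-C\{\varepsilon+\mathrm{pen}(\theta)\}.$$

*Proof.* Write $e=\varepsilon+\mathrm{pen}(\theta)$. By (3), $\sum_{i\le2m}\alpha_i^2\le\rho^2$. Since $\|h\|\le2\kappa$ and $\sigma\le1$, we also have $\rho\log n\lesssim e$.

*Step 1: conditional means.* We give a filtration $(\mathcal G_i)$ for which $f_i$ is predictable, $\mathbb E[\alpha_i^2\mid\mathcal G_{i-1}]\le\rho^2/m$, and, with probability $1-O(n^{-3})$,
$$\big|m\,\mathbb E[\ell_i(f)\mid\mathcal G_{i-1}]-L_\theta(\pi_i,f)\big|\lesssim e\qquad\text{for all }i\le m,\ f\in\mathcal F.\tag{11}$$

If $h=0$, then $\alpha_i=\omega(Z_i)/m$ and the transitions are i.i.d. Their natural filtration works, and the left side of (11) is zero.

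If $h\ne0$, Assumption 4 is in force. Let $\mathcal G_0$ be generated by the $2m$ design points before permutation. Let $\mathcal G_i$ also reveal the first $i$ selected indices, with their rewards and next states. The next index is uniform among more than $m$ remaining ones, which gives the bound on the conditional second moment. Its reward and next state have not yet been revealed. Therefore
$$m\,\mathbb E[\ell_i(f)\mid\mathcal G_{i-1}]=(1-\gamma)\nu\{f(\cdot,\pi_i)\}+\langle U_i,\mathcal B^{\pi_i}f-f\rangle,$$
where $U_i=m\,\mathbb E[\alpha_i\phi(Z_i)\mid\mathcal G_{i-1}]$.

Since sampling is without replacement,
$$U_1=\sum_{j\le2m}b_j(\theta)\phi(Z_j),\qquad U_{i+1}-U_i=-\frac m{2m-i}\Big\{\alpha_i\phi(Z_i)-\frac{U_i}m\Big\}.$$
For $i\le m$, these are martingale increments bounded by $2\rho$, with total conditional variance at most $\rho^2$. By (F1), $\max_i\|U_i-U_1\|\lesssim\rho\log n$.

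Fact (F1) also gives
$$\Big\|\frac1{2m}\sum_j\omega(Z_j)\phi(Z_j)-\int\omega\phi\,d\mu\Big\|\lesssim\varepsilon.$$
Together with (9) for the sample of size $2m$, this shows that $|\langle U_i,g\rangle-\Lambda_\theta(g)|\lesssim e$ for all $g\in\mathcal H^{2c}(2B)$. That ball contains $\mathcal B^{\pi_i}f-f$, which proves (11).

*Step 2: martingale errors.* Write $\ell_i(f)=\langle\zeta_i,(1,f)\rangle$ in $\mathbb R\times\mathcal H$, where $\zeta_i=(\alpha_iR_i,\nabla\ell_i)$. We have
$$\|\nabla\ell_i\|\le1/m+2|\alpha_i|,\qquad\|\zeta_i\|\le1/m+3|\alpha_i|.$$
The conditionally centered $\zeta_i$ are thus bounded by $8\rho$, with total conditional variance at most $16\rho^2$. Apply (F1) to their sum, and to the sum of their inner products with the predictable vectors $(1,f_i)$. With (11), we obtain
$$\sup_{f\in\mathcal F}\Big|\sum_i\ell_i(f)-\frac1m\sum_iL_\theta(\pi_i,f)\Big|+\Big|\sum_i\ell_i(f_i)-\frac1m\sum_iL_\theta(\pi_i,f_i)\Big|\lesssim e.$$

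*Step 3: online regret.* Since $\sum_i\|\nabla\ell_i\|^2\le9\rho^2$, the bound in (F4) is at most $7B\rho$. Also $L_\theta(\pi_i,f_i)\ge J(\theta)$, because $\pi_i=\pi_{f_i}$. Simultaneously for all $f\in\mathcal F$, it follows that
$$J(\theta)\le\sum_i\ell_i(f_i)+Ce\le\sum_i\ell_i(f)+C'e\le L_\theta(\hat\pi,f)+C''e.$$
The last step uses that $L_\theta$ is affine in the policy. Take $f=Q^{\hat\pi}$ and apply Lemma 1. ∎

**Lemma 6.** Under the assumptions of Theorem 2, $\|\hat Q-Q^*\|_\infty\le\bar\tau$ with probability $1-O(Kn^{-3})$.

*Proof.* Define $F_0=Q^{\pi^b}$ and $F_{j+1}=r+\gamma P^{\pi^b}(F_j+g_j)$. Unrolling the recursion gives
$$F_j=Q^{\pi^b}+\sum_{t=1}^j(\gamma P^{\pi^b})^tg_{j-t}.$$
Conditionally on the earlier folds, $\mathbb E[Y^{(j)}\mid Z_0]$ therefore differs from $F_j(Z_0)$ by at most $\gamma^K/(1-\gamma)\lesssim1/n$.

We prove three statements by induction on $j$:

1. $F_j$ is the $Q$-function of a Markov policy.
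2. $\|\hat F_j-F_j\|_\infty\le\tau$.
3. $0\le g_j\le2B$.

Statement 1 holds for $j=0$. Suppose it holds at $j$, and that all three statements hold before $j$.

Assumption 5 gives $F_j\in\mathcal H^{2c}(B)$. Moreover $|Y^{(j)}|\le(1+2B)/(1-\gamma)$, a bound that does not involve $C_2$. Apply Lemma 3 to this single response, with $h=\phi(z)$ and $\sigma=\varepsilon^{1/c}$. Use the last bound in (3) for the truncation error. With probability $1-O(n^{-3})$,
$$\|\hat F_j-F_j\|_\infty\lesssim\sigma^{c-1/2}+(\varepsilon+1/n)\sigma^{-1/2}\lesssim\varepsilon^{(2c-1)/(2c)}.$$
This is statement 2 when $C_2$ is large.

Let $M_j(s)=\max_aF_j(s,a)$. Each estimated action gap is within $2\tau$ of the true gap $M_j-F_j$. The threshold in the definition of $g_j$ then ensures
$$\max\{F_j(s,a),\ M_j(s)-4\tau\}\le F_j(s,a)+g_j(s,a)\le M_j(s).\tag{12}$$
This gives statement 3.

By (12), $(F_j+g_j)(s,\pi^b)$ lies between $\min_aF_j(s,a)$ and $M_j(s)$. It therefore equals $F_j(s,\pi')$ for a measurable policy $\pi'$ that randomizes between a minimizing and a maximizing action. Thus $F_{j+1}=\mathcal B^{\pi'}F_j$. This is the $Q$-function of the Markov policy that uses $\pi'$ once and then follows the policy of $F_j$. So statement 1 holds at $j+1$.

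Finally, (12) gives $\|F_{j+1}-\mathcal B^*F_j\|_\infty\le4\tau$. By contraction and $\gamma^{K-1}\le1/n$,
$$\|\hat Q-Q^*\|_\infty\le\tau+\frac{4\tau}{1-\gamma}+\frac{2B}n\le\bar\tau.\qquad∎$$

## Appendix D. Proof of Theorem 3

We use three families of problems. In each, rewards take the values $\pm1$, the kernel is the inner product of the stated features, and the pairs $Z_t$ in the data are i.i.d. Assumption 2 therefore holds for every $N$ and $T$.

For $0\le x\le1/2$, the Kullback–Leibler divergence between rewards with means $x$ and $-x$ is $x\log\frac{1+x}{1-x}\le3x^2$. If flipping an unknown sign changes the law of the data by divergence at most $1/2$, Pinsker's inequality bounds the total variation by $1/2$. Under independent uniform signs, any randomized guess of that sign is then wrong with probability at least $1/4$.

**The term $n^{-1/2}$.** Take one state, actions $a=\pm1$, a uniform behavior policy, and $\phi(a)=(1,a)/\sqrt2$. Then $\Sigma=I/2$. Let $r(a)=\pm xa$ with $x=(6n)^{-1/2}$.

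The class
$$\{a\mapsto u_0+u_1a:\ |u_1|\le x,\ |u_0|\le\gamma x/(1-\gamma)\}$$
is complete for all policies, and it lies in $\mathcal H^{2c}(2)$ for large $n$. With $\mathcal W=\{1+a,1-a\}$, the optimal policy has no singular part.

The two laws of the data have divergence at most $1/2$, and the wrong action costs $2x$. Hence both minimax regrets are at least $x/2$.

**The singular term under completeness.** Assume $D>0$, and put
$$p=\min\{v-1,\lfloor n^{\frac1{2c+1}}\rfloor\},\quad J=\big\lfloor\min\{D^{-2},n^{\frac1{2c+1}}/p\}\big\rfloor,\quad M=Jp,\quad\sigma=\Big(\frac M{6n}\Big)^{\frac1{2c}}.$$
Then $M\asymp\min\{vD^{-2},n^{1/(2c+1)}\}$, $M\sigma\le1$ and $\sigma^c\le1/2$.

Let $\mathcal A=\{\pm1\}^p$, and let $e_{jl}$, for $j\le J$ and $l\le p$, be the standard basis of $\mathbb R^M$. There are two kinds of states.

- A *data state* $(j,l,y)$, with $y=\pm1$, has feature $\sqrt{M\sigma}\,y\,e_{jl}$ for every action.
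- A *test state* $j$ has feature $D\sqrt{J/p}\,\sum_la_le_{jl}$ under action $a$.

All features have norm at most one, and there are at most $2M+J2^p\le n^v$ of them.

Every transition leads to a uniform data state, and $\pi^b$ plays a fixed action. Thus $\Sigma=\sigma I$ and $\int\phi\,d\mu=0$. The distribution $\nu$ is uniform on test states with probability $\lambda$, and uniform on data states otherwise. Take $\mathcal W=\{1\}$ and
$$r=\langle\vartheta,\phi\rangle,\qquad\vartheta\in\{\pm\sigma^{c-1/2}/\sqrt M\}^M.$$
For every $f\in\mathcal H$ and every policy, $\mathcal B^\pi f=r$. So Assumption 4 holds with $\mathcal F=\mathcal H^{2c}(1)$.

An optimal policy plays the signs of $\vartheta$ at test states and follows $\pi^b$ elsewhere. Its absolutely continuous part is a multiple of $\mu$, its singular mass is $(1-\gamma)\lambda$, and its MMD is exactly $D$.

At a data state the mean reward is $\pm\sigma^c$. Flipping one coordinate of $\vartheta$ therefore gives divergence at most $3n\sigma^{2c}/M=1/2$. Each wrong action coordinate costs $2(1-\gamma)\lambda D\sigma^{c-1/2}/M$. Summing over the $M$ coordinates,
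$$\mathfrak R_{\rm C}\ge\tfrac12(1-\gamma)\lambda D\Big(\frac M{6n}\Big)^{\frac{2c-1}{4c}}.$$
Substituting the order of $M$ gives the claimed minimum.

**The singular term under realizability.** Keep the data states above with $M=p=1$, so that $\sigma=(6n)^{-1/(2c)}$ and $\vartheta=\pm\sigma^{c-1/2}$. Replace the test state by three states $s_0,s_{+1},s_{-1}$, and let $\nu$ put its mass $\lambda$ on $s_0$.

- At $s_0$, action $a=\pm1$ has feature $\gamma a$ and mean reward $2\gamma a\vartheta$. It leads to $s_a$.
- At $s_a$, every action has feature $-a$ and mean reward $-a\vartheta$. It leads to a uniform data state.

These means lie in $[-1,1]$ for large $n$. For every Markov policy,
$$Q(s_a,\cdot)=-a\vartheta,\qquad Q(s_0,a)=2\gamma a\vartheta-\gamma a\vartheta=\gamma a\vartheta.$$
Thus $Q=\vartheta\phi$ everywhere, and Assumption 5 holds.

An optimal policy plays $a=\operatorname{sign}\vartheta$ at $s_0$ and follows $\pi^b$ elsewhere. Its singular part has mass $(1-\gamma^2)\lambda$. The mean feature of that part is proportional to $\gamma a+\gamma(-a)=0$, so its MMD from $\mu$ is zero.

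The divergence between the two laws of the data is again at most $1/2$. The wrong action at $s_0$ costs $2\gamma(1-\gamma)\lambda\sigma^{c-1/2}$. Therefore, for every $D\ge0$,
$$\mathfrak R_{\rm R}\ge\tfrac12\gamma(1-\gamma)\lambda(6n)^{-\frac{2c-1}{4c}}.$$

Each minimax regret is at least the larger of its two lower bounds, hence at least half their sum. ∎
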